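# Sign-Changes Tests for Matching Estimators with Shared Neighbors: A Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sign-changes test of Ferman (2021) for nearest-neighbor matching gives a common sign to treated observations that share a match. This adjustment has been justified only in regimes where it is asymptotically never used. We derive its behavior with $N_1$ treated observations, $N_0$ controls and $M$ matches, when $MN_1/N_0$ has a finite limit. With at least two covariates and two matches, there is a phase transition. When controls are lightly reused, the confidence interval shrinks at rate $N_1^{-1/2}$, and we find exactly how conservative it is. When they are heavily reused, treatment effect heterogeneity can make the test inconsistent against fixed alternatives, although the estimator is consistent. We give an explicit limit for the confidence set in this phase, which does not depend on the confidence level. As $M\to\infty$ the transition is sharp, and it occurs at the percolation threshold of overlapping balls. The failure can occur with $N_1/N_0\to0$, where we show that the unadjusted test is asymptotically exact.

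*Keywords:* matching estimators, randomization inference, heterogeneous treatment effects, continuum percolation

*JEL Codes:* C12; C14; C21

## 1 Introduction

Ferman (2021) proposes to test hypotheses on the average treatment effect on the treated (ATT) by changing the signs of matched differences, building on Canay, Romano and Shaikh (2017). Under symmetry conditions, his test is valid even with a fixed number of treated observations. Two differences that use the same control are dependent, so his Remark 4.2 requires them to receive the same sign. His theory fixes $M$ and takes $N_0/N_1^2\to\infty$, so that eventually no control is shared. In his simulations controls are shared often, and the test becomes conservative or loses power when $N_0$ is not large relative to $MN_1$.

In this paper, we ask what the adjustment does when it binds. Equality of signs is transitive, so the adjusted test flips whole connected components of a random graph. This graph is governed by the *load*
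$$\rho(x)=\lim\frac{MN_1f_1(x)}{N_0f_0(x)},$$
where $f_1$ and $f_0$ are the densities of the $k$ covariates among the treated and the controls. The load measures how often a control located at $x$ is used.

If the load is everywhere below a threshold, the test is valid. It behaves like a normal test whose variance is inflated by the heterogeneity of treatment effects, weighted by the mean component size. This formula closely reproduces the under-rejection in Ferman's simulations. If the load is high on some region, one component contains a positive share of the treated. The confidence set then fails to shrink when the average effect in this component differs from the ATT, as it does under selection on gains.

When $M\to\infty$, the two phases meet at the critical density $\eta_k$ of overlapping balls in $\mathbb R^k$, which decays like $2^{-k}$. For every fixed $M\ge2$ and $k\ge2$, we prove that both phases exist. In that case our results leave out a window of loads, which shrinks to $\eta_k$ as $M$ grows.

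Existing large-sample methods handle shared controls through variance formulas or weighted bootstraps (Abadie and Imbens, 2006, henceforth AI; Otsu and Rai, 2017; Lin, Ding and Han, 2023). Guo and Rothenhäusler (2023) and Jin (2026) study randomization tests after matching without replacement, where no control is shared. Clustering is known to be conservative under heterogeneous effects (Abadie et al., 2023), and Klosin and Roth (2026) show this for a design-based variance estimator built on connected components. The same mechanism operates below our threshold. In our problem, however, the clusters are generated by the matching, and their limiting behavior has to be derived. For that we adapt the block construction of Penrose and Pisztora (1996) and the local approximation method of Penrose and Yukich (2003). Related percolation problems appear in Penrose (1995), for single linkage clustering, and in Häggström and Meester (1996), for nearest-neighbor graphs on one sample.

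Section 2 sets out the model, and Section 3 describes the graph. Section 4 contains the results on inference. Section 5 compares them with published simulations, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setting and Notation

Let $W$ be a binary treatment, $Y=Y(W)$ the outcome, and $X\in\mathbb R^k$ the covariates. Write $\mu_w(x)$ and $\sigma_w^2(x)$ for the mean and variance of $Y$ given $X=x$ and $W=w$, and let $\epsilon=Y-\mu_W(X)$. A subscript 1 on $\mathbb E$, $\Pr$, $\mathrm{Var}$ or $\mathrm{Cov}$ means conditioning on $W=1$.

**Assumption 2.1 (Sample and identification).** We observe independent iid samples of $N_1$ treated observations, indexed by $i=1,\dots,N_1$, and of $N_0$ controls. Moreover, $Y(0)\perp W\mid X$.

**Assumption 2.2 (Covariates).** Given $W=w$, $X$ has law $F_w$ and density $f_w$. The density $f_1$ is continuous on a compact convex set $\mathbb X_1$ and is zero outside it. The density $f_0$ is continuous and positive on a neighborhood of $\mathbb X_1$.

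**Assumption 2.3 (Outcomes).** The functions $\mu_w$ and $\sigma_w^2$ are continuous, $\sigma_w^2>0$, and $\mathbb E[\epsilon^4\mid X,W]$ is bounded.

**Assumption 2.4 (Sampling rates).** $N_1\to\infty$ and $MN_1/N_0\to\rho\in[0,\infty)$. Either $M$ is fixed or $M\to\infty$. We denote its limit by $\bar M$.

The conditional effect is $\tau(x)=\mu_1(x)-\mu_0(x)$, and the ATT is $\tau=\mathbb E_1[\tau(X)]$. The load is $\rho(x)=\rho f_1(x)/f_0(x)$, and $\rho_{\max}$ is its maximum on $\mathbb X_1$.

Let $\mathcal J(i)$ be the set of the $M$ controls closest to $X_i$ in Euclidean distance. Any fixed quadratic metric reduces to this case by a linear map. Define
$$\hat\tau_i=Y_i-\frac1M\sum_{j\in\mathcal J(i)}\big(Y_j+\hat\mu_0(X_i)-\hat\mu_0(X_j)\big),\qquad \hat\tau=\frac1{N_1}\sum_i\hat\tau_i .$$
Taking $\hat\mu_0=0$ gives the simple matching estimator, and taking an estimator of $\mu_0$ gives the bias correction of Abadie and Imbens (2011). We write
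$$\hat\tau_i=\tau(X_i)+e_i+b_i,\qquad e_i=\epsilon_i-\frac1M\sum_{j\in\mathcal J(i)}\epsilon_j,$$
which defines the matching discrepancy $b_i$.

**Assumption 2.5 (Matching discrepancies).** (a) $\max_i|b_i|=o_p(1)$. (b) $\sum_i|b_i|=o_p(\sqrt{N_1})$.

By Lemma A.1, part (a) always holds for the simple estimator. It is all that our inconsistency result needs. Part (b) is used only to compute limiting rejection rates. By the same lemma, both parts hold for the simple estimator if $k=1$ and $\mu_0$ is Lipschitz. They hold for any $k$ if $\hat\mu_0-\mu_0$ has Lipschitz constant $O_p(N_0^{-1/2})$, as with a correctly specified linear regression.

**Assumptions 2.1–2.4 and 2.5(a) are maintained throughout.**

Two treated observations are *linked* if $\mathcal J(i)\cap\mathcal J(i')\neq\emptyset$. Let $C(i)$ be the connected component of $i$ in the resulting graph. To test $H_0:\tau=c$ at level $\alpha\in(0,1)$, set
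$$S_C(c)=\sum_{i\in C}(\hat\tau_i-c)$$
for each component $C$. Let $q(c)$ be the $1-\alpha$ quantile of $|\sum_Cg_CS_C(c)|$ given the data, where the $g_C$ are independent uniform signs. The *adjusted test* rejects when $N_1|\hat\tau-c|>q(c)$. Ferman's studentized statistic gives the same decision, because sign changes preserve $\sum_i(\hat\tau_i-c)^2$.

Let $\mathrm{CI}$ be the set of values $c$ that are not rejected. The *unadjusted test*, with confidence set $\mathrm{CI}^0$, uses single observations in place of components. For random sets, $A_N\to[a,b]$ means that, for every $\delta>0$, we have $[a+\delta,b-\delta]\subseteq A_N\subseteq[a-\delta,b+\delta]$ with probability tending to one. Finally, $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

## 3 The Shared-Neighbor Graph

Near a point with load $t$, the rescaled sample resembles the following model, which we call $\mathcal G(m,t)$. Let $v$ be the volume of the unit ball. Treated points and controls are independent Poisson processes on $\mathbb R^k$, with intensities $t/v$ and $m/v$. Two treated points are linked if their sets of $m$ nearest controls overlap. For $m=\infty$, they are linked if their distance is at most 2.

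Add a treated point at the origin, and let $C(0)$ be its component. Define
$$\theta_m(t)=\Pr(|C(0)|=\infty),\qquad \chi_m(t)=\mathbb E|C(0)|,\qquad \omega_m(t)=\frac1{m^2}\,\mathbb E\sum_{i\ne0}|\mathcal J(0)\cap\mathcal J(i)|,$$
with $\omega_\infty=0$.

The case $m=\infty$ is the classical model of overlapping unit balls. For $k\ge2$, its threshold $\eta_k=\inf\{t:\theta_\infty(t)>0\}$ is positive and finite, and $2^k\eta_k\to1$ (Penrose, 1996). Numerical estimates of $\eta_2,\dots,\eta_6$ are 1.13, 0.34, 0.13, 0.054 and 0.023 (Torquato and Jiao, 2012).

In Appendix A.1 we define two thresholds $\rho_m^-$ and $\rho_m^+$, which depend only on $m$ and $k$.

**Proposition 3.1.** *We have $0<\rho_m^-\le\rho_m^+\le\infty$, and the following hold.*

1. *$\theta_m=0$ on $[0,\rho_m^-)$. On $(\rho_m^+,\infty)$, $\theta_m$ is strictly increasing and takes values in $(0,1)$.*
2. *If $k=1$ or $m=1$, then $\rho_m^-=\infty$. Otherwise, $\rho_m^+<\infty$.*
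3. *If $k\ge2$, then $\rho_\infty^-=\rho_\infty^+=\eta_k$, and both $\rho_m^-$ and $\rho_m^+$ converge to $\eta_k$ as $m\to\infty$.*

From now on we omit the subscript when it equals $\bar M$. The next assumption describes the phase with heavy reuse.

**Assumption 3.1 (Supercritical load).** The set $\{x\in\operatorname{int}\mathbb X_1:\rho(x)>\rho^+\}$ is nonempty and connected, and $\Pr_1(\rho^-\le\rho(X)\le\rho^+)=0$.

When $M\to\infty$, the second condition only says that $\rho(X)$ has no atom at $\eta_k$.

**Proposition 3.2.**

1. *Suppose $\rho_{\max}<\rho^-$. There are constants $K,\kappa>0$ such that $\Pr(|C(1)|>\ell)\le K\exp(-\kappa\ell^{1/k})$ for all $\ell$ and all large $N_1$. The largest diameter of a component, in covariate space, is $o_p(1)$.*
2. *Suppose Assumption 3.1 holds, and let $G$ be the largest component. For every continuous $h$,*
$$\frac1{N_1}\sum_{i\in G}h(X_i)\overset p\to\mathbb E_1\big[h(X)\,\theta(\rho(X))\big].$$
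*The second largest component has size $o_p(N_1)$.*

The giant component $G$ therefore over-represents covariate values with a high propensity score. This is what matters for inference.

## 4 Inference

We start with a benchmark. Define
$$V_0=\mathrm{Var}_1(\tau(X))+\mathbb E_1\big[\sigma_1^2(X)+\sigma_0^2(X)/\bar M\big],\qquad V=V_0+\mathbb E_1\big[\sigma_0^2(X)\,\omega(\rho(X))\big].$$

**Proposition 4.1.** *We have $\hat\tau\overset p\to\tau$ and $\sqrt{N_1}(\mathrm{CI}^0-\hat\tau)\to[-z_\alpha\sqrt{V_0},z_\alpha\sqrt{V_0}]$. Under Assumption 2.5(b), $\sqrt{N_1}(\hat\tau-\tau)\overset d\to N(0,V)$. The null rejection rate of the unadjusted test then converges to $\alpha$ if $N_1/N_0\to0$, and to a larger number otherwise.*

Asymptotic normality is familiar from AI and from Lin, Ding and Han (2023). The statement on the test replaces Ferman's requirement $N_0/N_1^2\to\infty$ by $N_0/N_1\to\infty$. It also confirms that some correction is needed when $N_1$ and $N_0$ are comparable.

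We now turn to the adjusted test.

**Proposition 4.2.** *Suppose $\rho_{\max}<\rho^-$, and let*
$$\Gamma=\mathbb E_1\big[(\chi(\rho(X))-1)(\tau(X)-\tau)^2\big].$$
*Then $\Gamma<\infty$, and*
$$\sqrt{N_1}(\mathrm{CI}-\hat\tau)\to\big[-z_\alpha\sqrt{V+\Gamma},\;z_\alpha\sqrt{V+\Gamma}\big].$$
*Under Assumption 2.5(b), the null rejection rate converges to $2\Phi(-z_\alpha\sqrt{1+\Gamma/V})\le\alpha$. Equality holds if and only if $\rho=0$ or $\mathrm{Var}_1(\tau(X))=0$.*

The adjustment accounts correctly for the errors of shared controls. However, members of a component also have nearly the same value of $\tau(X_i)-\tau$, and the test treats this value as a common shock. No symmetry assumption is needed. If $M=1$ or $k=1$, the result applies at every load.

The next proposition is our main result.

**Proposition 4.3.**

1. *Suppose Assumption 3.1 holds. Let $\gamma=\mathbb E_1[\theta(\rho(X))]\in(0,1)$ and $\Delta=\mathrm{Cov}_1\big(\theta(\rho(X)),\tau(X)\big)$. For every $\alpha\in(0,1)$, $\mathrm{CI}$ converges to the interval with endpoints*
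$$\tau-\frac{\Delta}{1-\gamma}\qquad\text{and}\qquad\tau+\frac{\Delta}{1+\gamma}.$$
2. *Suppose instead that $\rho_{\max}>\rho^+$, that $\tau(x)>\tau$ whenever $\rho(x)\ge\rho^-$, and that $\alpha<1/2$. Then there is $\delta>0$ such that $\Pr([\tau-\delta,\tau+\delta]\subseteq\mathrm{CI})\to1$.*

If $\Delta\ne0$, power tends to zero against a whole interval of fixed alternatives. The intuition is that, under the null, the sum over $G$ is about $N_1\Delta$ and the sum over the other components is about $-N_1\Delta$. The two cancel in the observed statistic. Random signs average out the second sum but not the first, so the critical value is of order $N_1$. The first endpoint is the limiting average effect among the treated outside $G$.

**Remark 4.1.** In part 1, we have $\Delta>0$ whenever $\tau(x)$ is a strictly increasing function of a nonconstant propensity score. This follows from Proposition 3.1(1). Part 2 allows the load to cross the window $[\rho^-,\rho^+]$, and it requires no connectedness.

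**Remark 4.2.** The proofs also cover the standard error clustered by component, $N_1^{-1}(\sum_CS_C(\hat\tau)^2)^{1/2}$. It is asymptotic to $\sqrt{(V+\Gamma)/N_1}$ in Proposition 4.2, and it converges to $|\Delta|$ in Proposition 4.3(1).

With constant effects, the adjustment costs nothing asymptotically below the threshold. Above it, there is a cost even in this case.

**Proposition 4.4.** *Suppose Assumptions 2.5(b) and 3.1 hold, $M\to\infty$, $\tau(x)\equiv\tau$ and $\sigma_1^2(x)\equiv\sigma^2$. The probability of rejecting $c=\tau-\lambda\sigma/\sqrt{N_1}$ converges to*
$$\beta(\lambda)=\Pr\big(|Z_1+Z_2|>q_\gamma(Z_1)\big).$$
*Here $Z_1\sim N(\gamma\lambda,\gamma)$ and $Z_2\sim N((1-\gamma)\lambda,1-\gamma)$ are independent, and $q_\gamma(a)$ is the $1-\alpha$ quantile of $|N(a,1-\gamma)|$. We have $\beta(0)=\alpha$. For $\lambda\neq0$, $\beta(\lambda)$ is strictly below the power $\Pr(|N(\lambda,1)|>z_\alpha)$ of the unadjusted test, and it is at most $\alpha+|\lambda|\sqrt{(1-\gamma)/(2\pi)}$.*

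## 5 Comparison with Monte Carlo Simulations

Panel A of Table 2 in Ferman (2021) has $k=1$, $f_0=f_1$, $N_0=1000$, $\alpha=0.10$, and $\sigma_0^2=\sigma_1^2=\mathrm{Var}_1(\tau(X))=1$. In $\mathcal G(\infty,t)$ on the line, each gap between treated points exceeds 2 independently with probability $e^{-t}$. Hence $\chi_\infty(t)=2e^t-1$. The formula in Proposition 4.2, with $\bar M=\infty$, then gives the rejection rate
$$2\Phi\big(-1.645\,e^{\rho/2}\big),\qquad\rho=MN_1/N_0 .$$
Panel A of his Table A.6 uses the same design with constant effects, for which the formula gives 0.10 at every load.

| $N_1$ | $M$ | $\rho$ | Formula, heterogeneous effects | Reported, heterogeneous effects | Reported, constant effects |
|---|---|---|---|---|---|
| 10 | 4 | 0.04 | 0.093 | 0.092 | 0.101 |
| 10 | 10 | 0.10 | 0.084 | 0.083 | 0.101 |
| 25 | 4 | 0.10 | 0.084 | 0.088 | 0.091 |
| 50 | 4 | 0.20 | 0.069 | 0.073 | 0.098 |
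| 25 | 10 | 0.25 | 0.062 | 0.068 | 0.092 |
| 50 | 10 | 0.50 | 0.035 | 0.035 | 0.102 |

The comparison is only illustrative, since his covariate is normal and so violates Assumption 2.2. Still, no parameter is fitted, and his simulation standard errors are about 0.003 to 0.004. The agreement suggests that the under-rejection in this design comes from the term $\Gamma$.

## 6 Conclusion

Giving a common sign to observations that share a neighbor yields valid root-$N_1$ inference when the load is below a percolation threshold. At higher loads it can yield an inconsistent test. With many matches and $k\ge2$, the first case obtains when
$$N_0>\frac{MN_1}{\eta_k}\max_x\frac{f_1(x)}{f_0(x)}.$$
With six covariates, the factor $1/\eta_k$ is about 43. A large reservoir of controls is therefore not enough by itself.

These results suggest reporting the share of the treated that belongs to the largest component, which can be computed without outcomes. If this share is substantial and $N_1$ is large, the unadjusted test is preferable when $N_1/N_0$ is small. Otherwise one can use the methods of AI or Otsu and Rai (2017).

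We expect that $\rho_m^-=\rho_m^+$ for every finite $m$, but we have proved equality only in the limit.

## Appendix A: Proof of Main Results

The constants $K$ and $\kappa$ are positive, do not depend on $N_1$, and may change from line to line. Let
$$s=(M/N_0)^{1/k},\qquad r(x)=s\,(vf_0(x))^{-1/k}.$$
Then $s\to0$ and $N_1s^k\le K$.

The *ball* of a treated point $i$ is the smallest closed ball centered at $X_i$ that contains its matches, and $R_i$ is its radius. In $\mathcal G(\infty,t)$, all balls have radius one. Linked points have intersecting balls. Hence the union of the balls of a component, which we call its *trace*, is connected.

Let $d_i$ be the degree of $i$, and let
$$O_i=M^{-2}\sum_{i'\ne i}|\mathcal J(i)\cap\mathcal J(i')|\le d_i/M .$$

### A.1 Blocks and thresholds

Let $\Lambda_a=[-a,a]^k$ and $L\ge3k$. Diameters and lattice distances are measured in the sup norm. Elements of $\mathbb Z^k$ are *sites*, and two sites are adjacent if their distance is one. The *cell* of a site $z$ is $Lz+\Lambda_{L/2}$. The sites whose cells meet a given trace form a connected set.

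Let $\mathcal D_L$ be the event that each of the cubes of side $L/k$ that tile $\Lambda_{12L}$ contains more controls than the number of matches. In $\mathcal G(\infty,t)$, it is the sure event. In every model $\mathcal G(m,t)$, $\Pr(\mathcal D_L)\to1$ as $L\to\infty$.

An *arm* of $z$ is a path of linked points in $Lz+\Lambda_{5L}$ that starts in $Lz+\Lambda_{2L}$ and ends outside $Lz+\Lambda_{3L}$. We use two facts.

**(F1)** *On $\mathcal D_L$, every ball that meets $\Lambda_{11L}$ has radius at most $L$. In particular, every link from $\Lambda_{3L}$ ends in $\Lambda_{5L}$.*

Indeed, a larger ball would contain a ball of radius $L$ centered in $\Lambda_{12L}$. It would then contain a whole tile, and so too many controls.

**(F2)** *On $\mathcal D_L$, a component whose trace meets the cell of $0$ and has diameter above $8L$ contains an arm of $0$.*

Indeed, by (F1) the component has a point in $\Lambda_{2L}$. It also has a point outside $\Lambda_{3L}$, since otherwise its trace would lie in $\Lambda_{4L}$. A path between these points, stopped when it first leaves $\Lambda_{3L}$, is an arm.

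Define two events:

- $\mathcal E_L^-$: $\mathcal D_L$ holds, and $0$ has no arm.
- $\mathcal E_L^+$: $\mathcal D_L$ holds, $0$ has an arm, and all arms of $0$ and of its adjacent sites lie in one component of the graph induced on $\Lambda_{10L}$.

By (F1), both events depend only on the points in $\Lambda_{12L}$.

Fix $p_0=(2e\,3^k)^{-4\cdot25^k}$. A load $t$ is *subcritical* for $m$ if $\Pr(\mathcal E_L^-)>1-p_0$ in $\mathcal G(m,t)$ for some $L$. It is *supercritical* if $k\ge2$ and $\Pr(\mathcal E_L^+)>1-p_0$ for some $L$. Set
$$\rho_m^-=\inf\{t:t\text{ is not subcritical}\},\qquad\rho_m^+=\sup\{t:t\text{ is not supercritical}\}.$$

### A.2 Lemmas

Lemmas A.1 and A.2 describe the graph locally. Lemmas A.3 and A.4 connect the blocks, and Lemma A.5 inverts the test.

**Lemma A.1.** *We have $\max_iR_i=o_p(1)$ and $\sum_iR_i=O_p(N_1s)$. All moments of $d_1$ are bounded.*

*Proof.* There is $\delta>0$ such that a ball of radius $a$ centered in $\mathbb X_1$ has $F_0$-mass at least $\kappa\min(a,\delta)^k$. Since $M/N_0\to0$, the probability $\Pr(R_1>a)$ is exponentially small in $N_0$ for fixed $a$. As $N_1=O(N_0)$, a union bound gives the first claim.

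The $F_0$-mass of the ball of observation 1 is $\mathrm{Beta}(M,N_0-M+1)$. Hence, for every integer $p\ge1$,
$$\mathbb E\min(R_1,\delta)^{kp}\le K_ps^{kp},$$
which gives the second claim.

Suppose $2,\dots,p+1$ are all linked to 1, and let $i$ have the largest radius among these $p+1$ points. Then all of them lie within $4R_i$ of $X_i$. A ball of radius $4a$ has $F_1$-mass at most $K\min(a,\delta)^k$, so this event has probability at most $K_ps^{kp}$. The $p$th factorial moment of $d_1$ is thus at most $K_p(N_1s^k)^p$. ∎

**Lemma A.2.** *(i) Let $x_N\to x\in\operatorname{int}\mathbb X_1$, and rescale the covariates by $X\mapsto(X-x_N)/r(x)$. The treated points in any fixed cube, their links, and the indicator of $\mathcal D_L$ converge jointly in total variation to those of $\mathcal G(\bar M,\rho(x))$. This also holds if the samples are replaced by Poisson processes with the same means. It holds for $x\in\partial\mathbb X_1$ after adding independent treated points of intensity $N_1f_1(x)$ outside $\mathbb X_1$. In the same sense, $\mathcal G(m,t_m)\to\mathcal G(\infty,t)$ if $m\to\infty$ and $t_m\to t$.*

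*(ii) Let $\psi_i$ be one of $1\{|C(i)|\ge\ell\}$, $\min(|C(i)|,\ell)$ or $\min(O_i,\ell)$. Let $\bar\psi(t)$ be its mean at the origin of $\mathcal G(\bar M,t)$, where $O_0=0$ if $\bar M=\infty$. For every bounded measurable $h$,*
$$\frac1{N_1}\sum_ih(X_i)\psi_i\to\mathbb E_1\big[h(X)\bar\psi(\rho(X))\big]\quad\text{in }L^2 .$$

*Proof.* (i) Uniformly on the cube, the rescaled intensities are $\rho(x)/v+o(1)$ for the treated and $(1+o(1))M/v$ for the controls. The Poisson approximation to the binomial gives convergence of the treated points.

If $M$ is fixed, the same argument applies to the controls. On $\mathcal D_{L'}$ with $L'$ large, the matches of points in the cube are determined within $\Lambda_{12L'}$. This proves the claim for fixed $M$.

If $M\to\infty$, apply Chebyshev's inequality to the number of controls in each box of a fixed fine grid. For every $\delta>0$, the following then hold with probability tending to one:

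- $\mathcal D_L$ occurs, because $(L/k)^k\ge3^k>v$.
- Every location in the cube has matching radius in $(1-\delta,1+\delta)$.
- Every ball of radius $\delta$ centered in the cube contains a control.

On this event, two locations at distance below $2-4\delta$ share a match near their midpoint, and two at distance above $2+2\delta$ share none. Almost surely, no two limiting treated points are at distance exactly 2. Letting $\delta\to0$ proves the claim. The variants follow from the same argument.

(ii) Condition on $X_1=x$ and $X_2=x'$, for distinct interior points. The rescaled cubes around them are eventually disjoint. By the proof of (i), their contents converge jointly to independent limit models.

The variable $\psi_1$ is determined within $\ell$ links of observation 1. By (F1) at scales $L,2L,\dots,2^\ell L$, with $L$ large, this part of the graph lies in a fixed cube with probability arbitrarily close to one. If $M\to\infty$, we also have $O_1\le d_1/M\overset p\to0$. Dominated convergence now gives the limits of the first two moments of the average. ∎

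**Lemma A.3.** *Suppose that $x\in\mathbb X_1$ and $\rho(x)$ is subcritical, or that $x\in\operatorname{int}\mathbb X_1$ and $\rho(x)$ is supercritical. Let $\mathcal E$ be the corresponding event $\mathcal E_L^-$ or $\mathcal E_L^+$, and rescale around $x$ by $r(x)$. Every sufficiently small open cube $Q$ centered at $x$, not depending on $N_1$, has the following property. Call a site $z$ bad if $x+r(x)Lz\in Q$ and the translate of $\mathcal E$ by $Lz$ fails. Then, for large $N_1$ and all $z$ and $\ell$,*
$$\Pr(z\text{ lies in a connected set of }\ell\text{ bad sites}\mid X_1,X_2)\le K2^{-\ell}.\tag{1}$$
*The bound also holds in the limit model, with $Q=\mathbb R^k$ and no conditioning.*

*Proof.* First replace the controls and the treated points $3,\dots,N_1$ by Poisson processes with the same means. For small $Q$ and large $N_1$, every translate of $\mathcal E$ centered in $Q$ fails with probability below $p_0$. Otherwise, a sequence of centers $x_N\to x$ would contradict Lemma A.2(i). At boundary points we use that deleting treated points preserves $\mathcal E_L^-$.

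We next return to fixed sample sizes. Restrict an iid sample of size $n$ to a set of mass $a\le1/2$. At a configuration of $j$ points, its density with respect to the corresponding Poisson process is
$$\frac{\Pr(\mathrm{Poi}(n(1-a))=n-j)}{\Pr(\mathrm{Poi}(n)=n)}\le\frac{(n/2)^{-1/2}}{(e\sqrt n)^{-1}}<4,$$
by Stirling's bounds.

Now fix $\ell$ sites in $Q$. At least $\ell/25^k$ of them are congruent modulo 25, and these have disjoint windows $Lz+\Lambda_{12L}$. Discard the at most two windows that contain $X_1$ or $X_2$. Of the rest, keep the quarter (rounded down) with the smallest mass under $F_0+F_1$. At least $\ell/(4\cdot25^k)-2$ windows remain, and their union has mass at most $1/2$ under each law. Therefore all $\ell$ sites are bad with conditional probability at most
$$16\,p_0^{\,\ell/(4\cdot25^k)-2}=K(2e\,3^k)^{-\ell}.$$
At most $(e3^k)^\ell$ connected sets of $\ell$ sites contain $z$, which gives (1). In the limit model, disjoint windows are independent and the same count applies. ∎

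Sites that are not bad are *good*, and maximal connected sets of bad sites are *bad clusters*. Let $k\ge2$. The *hull* of a finite bad cluster is its union with the finite components of its complement. It has the same diameter as the cluster. A site is *free* if it lies in no hull. By (1),
$$\Pr(z\text{ lies in a hull of diameter above }\ell\mid X_1,X_2)\le K\sum_{j>\ell}(2j+1)^k2^{-j}.\tag{2}$$

**Lemma A.4.** *Let $k\ge2$, and suppose all bad clusters are finite.*

*(i) Any path between two free sites can be replaced by a path of good sites. Each site of the new path lies on the original path or is adjacent to a bad cluster that meets it.*

*(ii) Suppose all hulls containing $z$ have diameter at most $\ell$. Then every connected set that contains $z$ and has diameter above $\ell$ contains a free site within distance $\ell+1$ of $z$.*

*Proof.* The exterior boundary of a finite connected set consists of its neighbors in the infinite component of its complement. In a graph whose cycle space is generated by triangles, as ours is, this boundary is connected (Timár, 2013, Lemma 2). The exterior boundary of a bad cluster consists of good sites.

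(i) Consider the first bad cluster that the path meets. Take the site before its first visit and the site after its last visit. Each is joined to a free site by a path that avoids the cluster, so both lie on its exterior boundary. Join them along this boundary, and repeat.

(ii) If $z$ is not free, take the largest hull containing it, and let $A$ be its cluster. The connected set leaves this hull at a site $u$ adjacent to $A$. Thus $u$ is good and within distance $\ell+1$ of $z$. Suppose $u$ lay in the hull of another cluster $A'$. Then the connected set $A\cup\{u\}$ would lie in a finite component of the complement of $A'$. The hull of $A'$ would strictly contain that of $A$, a contradiction. ∎

**Lemma A.5.** *Consider the sign-changes test based on any partition of the treated into groups $C$. Suppose that $\hat\tau\overset p\to\tau$ and*
$$\sum_C|C|^2=O_p(N_1),\qquad\frac1{N_1}\sum_CS_C(\tau)^2\overset p\to\Omega>0,\qquad\max_C|S_C(\tau)|=o_p(\sqrt{N_1}).$$
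*Then its confidence set, centered at $\hat\tau$ and multiplied by $\sqrt{N_1}$, converges to $[-z_\alpha\sqrt\Omega,z_\alpha\sqrt\Omega]$.*

*Proof.* Let $S(c)$ be the vector of group sums. In Euclidean norm, $\|S(c)-S(\tau)\|=|c-\tau|\,O_p(\sqrt{N_1})$. Chebyshev's inequality gives $q(c)\le\|S(c)\|/\sqrt\alpha$. Thus every accepted $c$ satisfies
$$N_1|\hat\tau-c|\le O_p(\sqrt{N_1})(1+|c-\tau|).$$
So, with probability tending to one, all accepted values lie within $N_1^{-1/4}$ of $\hat\tau$.

Uniformly on that range, $\|S(c)\|^2/N_1\overset p\to\Omega$ and $\max_C|S_C(c)|/\|S(c)\|\overset p\to0$. The Berry–Esseen theorem then gives $q(c)/\sqrt{N_1}\overset p\to z_\alpha\sqrt\Omega$ uniformly. ∎

### A.3 Proof of Proposition 3.1

We first record a *gluing property* for $2\le m<\infty$. Given the controls, only finitely many of them can be matched to locations in a given cube. Their bisecting hyperplanes are almost surely distinct, and they cut the cube into finitely many open regions. The matched set is constant on each region, and crossing one wall exchanges at most one match. Hence, if every region contains a treated point, all treated points in the cube are connected within it. For $m=\infty$, the same holds with grid boxes of Euclidean diameter at most $1/2$.

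**Part 1.** Suppose $t$ is subcritical. By (F2), an infinite component would produce an infinite bad cluster, which (1) excludes. By Mecke's formula, $\theta_m(t)=0$.

Suppose $t$ is supercritical. By (2) and Lemma A.4(ii), almost surely every axis-parallel ray contains a free site, so there are infinitely many free sites. By Lemma A.4(i) and the definition of $\mathcal E_L^+$, their arms all lie in one component. Thus an infinite component exists almost surely, and $\theta_m(t)>0$.

No load is both subcritical and supercritical, so $\rho_m^-\le\rho_m^+$. Also, $\rho_m^->0$, because $\mathcal E_L^-$ holds if $\mathcal D_L$ holds and $\Lambda_{2L}$ contains no treated point.

The origin is isolated if $\mathcal D_L$ holds and $\Lambda_{5L}$ contains no other treated point, so $\theta_m<1$. Finally, let $t'>t>\rho_m^+$, which requires $m\ge2$ by Part 2. At load $t$, with positive probability, $C(0)$ is finite and an infinite component exists. By the gluing property, an independent Poisson process of intensity $(t'-t)/v$ joins them with positive probability. Hence $\theta_m(t')>\theta_m(t)$.

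**Part 2.** If $m=1$, all points of a component have the same match. An arm then requires a location in $\Lambda_{5L}$ with no control within distance $L/2$. The probability of this tends to zero as $L\to\infty$.

If $k=1$, no link crosses an interval of length 3 that has no treated point and, for finite $m$, has at least $m$ controls in each outer third. Disjoint intervals have this property independently and with the same positive probability. With probability tending to one, such intervals occur in both $[2L,3L]$ and $[-3L,-2L]$, which excludes arms. In both cases, every load is subcritical.

If $k\ge2$ and $m\ge2$, fix $L$ with $\Pr(\mathcal D_L)>1-p_0/2$. The gluing property in $\Lambda_{10L}$ and (F1) give $\Pr(\mathcal E_L^+)\to\Pr(\mathcal D_L)$ as $t\to\infty$. Hence $\rho_m^+<\infty$.

**Part 3.** We use two known facts about $\mathcal G(\infty,t)$ for $k\ge2$ (Penrose, 2003, Chapters 9 and 10, in particular Lemma 10.2 and Proposition 10.13):

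- If $t<\eta_k$, the diameter of $C(0)$ has an exponentially decaying tail.
- If $t>\eta_k$, an infinite component exists almost surely. With probability tending to one as $L\to\infty$, the graph induced on $\Lambda_{10L}$ has exactly one component of diameter above $L$.

The first fact gives $\Pr(\mathcal E_L^-)\to1$ for $t<\eta_k$. The second gives $\Pr(\mathcal E_L^+)\to1$ for $t>\eta_k$, since arms have diameter above $L$. Hence $\rho_\infty^-=\rho_\infty^+=\eta_k$.

By Lemma A.2(i), if $m\to\infty$ and $t_m\to t$, then $t_m$ is eventually subcritical when $t<\eta_k$, and eventually supercritical when $t>\eta_k$.

It remains to control large loads uniformly in $m$. Fix $L=3k$. By the proof of Lemma A.2, with probability tending to one as $m\to\infty$, $\mathcal D_L$ holds and any two locations of $\Lambda_{10L}$ within Euclidean distance 1 share a match. This event involves only the controls. Gluing with grid boxes therefore gives $t_0$ and $m_0$ such that every $t\ge t_0$ is supercritical for every $m\ge m_0$.

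Compactness of $[0,t_0]$ now yields $\liminf\rho_m^-\ge\eta_k\ge\limsup\rho_m^+$. ∎

### A.4 Proof of Proposition 3.2

For each cube $Q$ from Lemma A.3, let $Q'$ be the concentric open cube with half the side. Measured in sites, its distance from the complement of $Q$ is of order $1/s$.

**Part 1.** Cover $\mathbb X_1$ by finitely many cubes $Q'$. Suppose that $X_1\in Q'$ and that the trace of $C(1)$ has diameter above $as$. Here $K\le a\le\kappa_0/s$, for a small constant $\kappa_0$. The cells met by the trace then include a connected set of at least $\kappa a$ sites in $Q$, which contains the site of $X_1$. By (F2), all these sites are bad. So (1) gives
$$\Pr(\text{the trace of }C(1)\text{ has diameter above }as)\le Ke^{-\kappa a},\qquad 0\le a\le\kappa_0/s .$$
Taking $a=s^{-1/2}$ and using $N_1\le Ks^{-k}$, a union bound proves the claim on diameters.

For $\ell<N_1$, take $a=\kappa_1\ell^{1/k}$. If $\kappa_1$ is small, then $a\le\kappa_0/s$. Moreover, given $X_1$, the number of other treated points within $as$ of it is binomial with mean at most $\ell/2$. Chernoff's bound completes the proof.

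**Part 2.** Let $U$ be any connected component of the open set $\{x\in\operatorname{int}\mathbb X_1:\rho(x)>\rho^+\}$. Define $\nu(dx)=\theta(\rho(x))f_1(x)\,dx$, which has positive density on $U$.

Apply Lemma A.2(ii) to the indicator of $U$ and to a countable dense set of continuous functions. A diagonal argument gives $\ell_N\to\infty$, with $\ell_N=o(N_1)$, such that the following holds. Set
$$\mathcal L=\{i:|C(i)|\ge\ell_N\},\qquad\nu_N=\frac1{N_1}\sum_{i\in\mathcal L}\delta_{X_i}.$$
Then $\nu_N\to\nu$ weakly and $\nu_N(U)\to\nu(U)$, both in probability. We show, without using Assumption 3.1, that
$$\text{one component }G\text{ contains all but }o_p(N_1)\text{ of the }i\in\mathcal L\text{ with }X_i\in U.\tag{3}$$

*Two observations in one cube.* Fix $x\in U$, and take $Q\subset U$ from Lemma A.3. Suppose $X_1,X_2\in Q'$, with sites $z_1,z_2$, and fix $\ell$. We may assume the following three properties, outside an event whose probability is at most $o(1)$ plus twice the right side of (2).

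- All bad clusters have diameter at most $s^{-1/2}$. This follows from (1), since $Q$ has $O(s^{-k})$ sites.
- All hulls containing $z_1$ or $z_2$ have diameter at most $\ell$.
- For $i=1,2$, if $i\in\mathcal L$, the rescaled trace of $C(i)$ has diameter above $(\ell+9)L$. This holds because only $O_p(1)$ treated points lie within that distance of $X_i$.

Suppose also that $1,2\in\mathcal L$. By Lemma A.4(ii), the trace of $C(i)$ meets the cell of a free site $u_i$ within distance $\ell+1$ of $z_i$. By (F2), $C(i)$ contains an arm of $u_i$.

Apply Lemma A.4(i) to a coordinatewise monotone path from $u_1$ to $u_2$. The resulting good path stays within $O(s^{-1/2})$ sites of $Q'$, and hence inside $Q$. So $\mathcal E_L^+$ holds at each of its sites, which gives $C(1)=C(2)$. Letting $\ell\to\infty$, we obtain
$$\Pr\big(X_1,X_2\in Q',\ 1,2\in\mathcal L,\ C(1)\ne C(2)\big)\to0.\tag{4}$$

*One dominant component per cube.* Let $a_C=|\{i\in C\cap\mathcal L:X_i\in Q'\}|/N_1$. Then $a=\sum_Ca_C\overset p\to\nu(Q')>0$. By (4) and Markov's inequality, $a^2-\sum_Ca_C^2=o_p(1)$. Since $\sum_Ca_C^2\le a\max_Ca_C$, we get $\max_Ca_C=a-o_p(1)$.

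*Joining the cubes.* If two cubes $Q'$ overlap, their intersection has positive $\nu$-measure. Their dominant components therefore coincide with probability tending to one. Since $U$ is connected, any two of these cubes are joined by a finite chain of overlapping ones. Finitely many of them cover all of $U$ except a set of arbitrarily small $\nu$-measure. This proves (3).

Under Assumption 3.1, $\nu$ is concentrated on $U$. Then $|\mathcal L\setminus G|=o_p(N_1)$, and $G\subseteq\mathcal L$ with probability tending to one. Components outside $\mathcal L$ have fewer than $\ell_N$ members. Both claims follow. ∎

### A.5 Proof of Proposition 4.1

Let $\mathbf X$ collect all covariates, and let $n_j$ be the number of times control $j$ is used. Then
$$\mathrm{Var}\Big(\sum_ie_i\,\Big|\,\mathbf X\Big)=\sum_i\Big[\sigma_1^2(X_i)+\frac1{M^2}\sum_{j\in\mathcal J(i)}n_j\sigma_0^2(X_j)\Big],\qquad\frac1{M^2}\sum_{j\in\mathcal J(i)}n_j=\frac1M+O_i .$$
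By Lemma A.1, replacing $\sigma_0^2(X_j)$ by $\sigma_0^2(X_i)$ changes the sum by $o_p(N_1)$, and $O_1$ is uniformly integrable. Lemma A.2(ii) then gives
$$\frac1{N_1}\mathrm{Var}\Big(\sum_ie_i\,\Big|\,\mathbf X\Big)\overset p\to V-\mathrm{Var}_1(\tau(X)).\tag{5}$$

Given $\mathbf X$, $\sum_ie_i$ is a sum of independent errors with weights $1$ and $-n_j/M$. The squared weights add up to $O_p(N_1)$. The largest absolute weight is at most $1+\max_id_i=o_p(\sqrt{N_1})$. Lyapunov's theorem thus applies conditionally, with a nonrandom limit. Combining it with the central limit theorem for $\sum_i(\tau(X_i)-\tau)$ gives
$$\sqrt{N_1}\Big(\hat\tau-\tau-\frac1{N_1}\sum_ib_i\Big)\overset d\to N(0,V).$$

Given $\mathbf X$, the variables $\tau(X_i)-\tau+e_i$ have bounded fourth moments, and unlinked pairs are independent. Their maximum absolute value is therefore $o_p(\sqrt{N_1})$. The average of their squares has conditional mean $V_0+o_p(1)$ and conditional variance at most $KN_1^{-2}\sum_i(1+d_i)=o_p(1)$. By Assumption 2.5(a), Lemma A.5 applies to singletons, with $\Omega=V_0$.

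Under Assumption 2.5(b), the null rejection rate converges to $2\Phi(-z_\alpha\sqrt{V_0/V})$. Since $\omega_m(t)>0$ for finite $m$ and $t>0$, we have $V=V_0$ exactly when $\rho=0$ or $\bar M=\infty$. This is equivalent to $N_1/N_0\to0$. ∎

### A.6 Proof of Proposition 4.2

Write $S_C(\tau)=H_C+E_C+B_C$, where the three terms are the sums over $C$ of $\tau(X_i)-\tau$, $e_i$ and $b_i$. By Proposition 3.2(1), for every $p\geq1$,
$$\mathbb E\sum_C|C|^p=N_1\,\mathbb E|C(1)|^{p-1}=O(N_1).$$
In particular, $\sum_CB_C^2\le\max_ib_i^2\sum_C|C|^2=o_p(N_1)$.

Different components use disjoint sets of observations. Given $\mathbf X$, the variables $H_C+E_C$ are therefore independent, with fourth moments at most $K|C|^4$. It follows that $\max_C|H_C+E_C|=O_p(N_1^{1/4})$, and
$$\sum_C(H_C+E_C)^2=\sum_CH_C^2+\mathrm{Var}\Big(\sum_ie_i\,\Big|\,\mathbf X\Big)+O_p(\sqrt{N_1}).$$

Component diameters vanish uniformly, and $\tau(\cdot)$ is uniformly continuous on $\mathbb X_1$. Hence
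$$\frac1{N_1}\sum_CH_C^2=\frac1{N_1}\sum_i|C(i)|(\tau(X_i)-\tau)^2+o_p(1)\overset p\to\mathbb E_1\big[\chi(\rho(X))(\tau(X)-\tau)^2\big].$$
The convergence and the finiteness of the limit follow from Lemma A.2(ii) and the uniform integrability of $|C(1)|$.

Together with (5), this verifies Lemma A.5 with $\Omega=V+\Gamma$. The rejection rate follows from Proposition 4.1. The condition for equality follows because $\chi(t)>1$ for $t>0$. ∎

### A.7 Proof of Proposition 4.3

Let $G$ be the component in (3), which can be chosen as a function of $\mathbf X$. By independence across components and (5), $\mathrm{Var}(E_G\mid\mathbf X)=O_p(N_1)$. Also, $B_G=o_p(N_1)$. Hence
$$S_G(\tau)=H_G+o_p(N_1).\tag{6}$$

**Part 1.** By (6) and Proposition 3.2(2), uniformly in $c\in\mathbb R$,
$$S_G(c)/N_1=\Delta-\gamma(c-\tau)+o_p(1)(1+|c|).$$
By the Cauchy–Schwarz inequality,
$$\sum_{C\ne G}S_C(c)^2\le\max_{C\ne G}|C|\sum_i(\hat\tau_i-c)^2=o_p(N_1^2)(1+|c|)^2 .$$
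Apply Chebyshev's inequality to the signs of the components other than $G$. It shows that $q(c)$ differs from $|S_G(c)|$ by at most the square root of this sum, times a constant that depends only on $\alpha$. Therefore, uniformly in $c$,
$$\frac{q(c)}{N_1}-|\hat\tau-c|=\phi(c-\tau)+o_p(1)(1+|c|),\qquad\phi(u)=|\Delta-\gamma u|-|u| .$$

The value $c$ is accepted exactly when the left side is nonnegative. The continuous function $\phi$ vanishes at $-\Delta/(1-\gamma)$ and at $\Delta/(1+\gamma)$. It is positive strictly between these points and negative outside them. Moreover, $\phi(u)\le|\Delta|-(1-\gamma)|u|$, which dominates the error for large $|u|$. The result follows.

**Part 2.** The measure $\nu$ is concentrated on the set where $\rho(x)\ge\rho^-$. Hence the negative part of $\tau(x)-\tau$ has $\nu_N$-integral $o_p(1)$. By (3) and the openness of $U$,
$$H_G/N_1\ge3\delta-o_p(1),\qquad\text{where }3\delta=\int_U(\tau(x)-\tau)\,d\nu>0 .$$
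By (6), uniformly for $|c-\tau|\le\delta$, we have $|S_G(c)|/N_1\ge2\delta-o_p(1)$, while $|\hat\tau-c|\le\delta+o_p(1)$.

By symmetry of the signs, $|\sum_Cg_CS_C(c)|\ge|S_G(c)|$ with conditional probability at least $1/2$. Since $\alpha<1/2$, this gives $q(c)\ge|S_G(c)|$. So all these values of $c$ are accepted with probability tending to one. ∎

### A.8 Proof of Proposition 4.4

Write
$$S_C(c)=\sum_{i\in C}\epsilon_i+\frac{\lambda\sigma|C|}{\sqrt{N_1}}+\zeta_C,$$
where $\zeta_C$ collects the control errors and the discrepancies. The control errors have total conditional variance at most $K\sum_i(1+d_i)/M=o_p(N_1)$. With Assumption 2.5(b), this gives $\sum_C\zeta_C^2=o_p(N_1)$ and $\sum_C\zeta_C=o_p(\sqrt{N_1})$. Since $|G|/N_1\overset p\to\gamma$, the conditional central limit theorem yields
$$(Z_{1N},Z_{2N})=\frac1{\sigma\sqrt{N_1}}\Big(S_G(c),\sum_{C\ne G}S_C(c)\Big)\overset d\to(Z_1,Z_2).$$

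Next, $\mathbb E[(\sum_{i\in C}\epsilon_i)^4\mid\mathbf X]\le K|C|^2$, and $\sum_{C\ne G}|C|^2=o_p(N_1^2)$. Therefore
$$\frac1{\sigma^2N_1}\sum_{C\ne G}S_C(c)^2\overset p\to1-\gamma,\qquad\max_{C\ne G}|S_C(c)|=o_p(\sqrt{N_1}).$$
By the Berry–Esseen theorem, $q(c)/(\sigma\sqrt{N_1})-q_\gamma(Z_{1N})\overset p\to0$. The function $q_\gamma$ is continuous, and ties have probability zero in the limit. So the rejection probability converges to $\beta(\lambda)$.

Given $Z_1$, the limiting rejection probability would equal $\alpha$ if $Z_2$ had mean zero. This gives $\beta(0)=\alpha$. It also gives the upper bound, because centering $Z_2$ changes its law by at most $|\lambda|\sqrt{(1-\gamma)/(2\pi)}$ in total variation.

Finally, $\beta(\lambda)=\beta(-\lambda)$. The likelihood ratio of the equal mixture of $\pm\lambda$ against zero is $e^{-\lambda^2/2}\cosh(\lambda(Z_1+Z_2))$. By the Neyman–Pearson lemma, the almost surely unique most powerful level-$\alpha$ test against this mixture rejects when $|Z_1+Z_2|>z_\alpha$. Our rejection region differs from this one on a set of positive measure, because $q_\gamma(a)\to\infty$ as $|a|\to\infty$. Its power is therefore strictly smaller. ∎
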